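\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\allowdisplaybreaks
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact and Almost Sure Risk Laws for Boundary Schemes\\ without the Complexity Profile}
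\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision computed from independent samples is often determined by a boundary, such as the support constraints of a scenario program. Calafiore proved, under two axioms, that the law of the violation risk given the boundary size is determined by the complexity profile, and that it is a beta law when the profile is constant. The profile depends on the unknown sampling distribution. This paper shows that the first axiom implies the second, and then eliminates the profile in two ways. First, the beta law holds along almost every data sequence, for every scheme: a positive boundary size either occurs finitely often, or the beta law is exact in logarithmic density along the sample sizes at which it occurs. A similar statement holds for any property of the boundary. Second, when the training size is drawn from a known distribution, an exact finite-sample law holds conditionally on the whole boundary, and the risk is its only unknown. This law contains the profile identity. It gives conditional certificates that need no prior information and withhold a prescribed small fraction of the data on average. The profile identity is also extended to degenerate rules, and the one-sided conclusions to stable compression schemes. No-go results show that neither the averaging nor the randomization can be omitted.
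\end{abstract}

\noindent\textbf{Keywords:} scenario optimization; conditional certification; beta law; almost sure limit theorem; sample compression.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary 90C15, 62G15; Secondary 60F15, 68Q32.

\section{Introduction}\label{sec:intro}

This paper concerns the risk of a data-driven decision once its complexity has been observed. A sample of size \(N\) produces an acceptance set, and the risk \(V_N\) is the probability that a new observation falls outside it. The complexity \(K_N\) is the size of the boundary, the part of the sample that determines the set. Our goal is to obtain exact conditional statements about the risk in which no other feature of the sampling distribution appears.

For a fully supported convex scenario program, and for a conformal threshold with continuous scores, the complexity is a constant \(k\) and \(V_N\sim\Beta(k,N-k+1)\); see \cite{CG2008,Calafiore2026a}. Calafiore \cite[Theorem~4.1]{Calafiore2026a} found the law for random complexity. Under two axioms, boundary equivalence and boundary projectivity, and with \(p_n(k)=\Pp\{K_n=k\}\), he proved that
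\begin{equation}\label{eq:profile}
 \Ee\bigl[(1-V_N)^M\one_{\{K_N=k\}}\bigr]
 =\frac{\binom Nk}{\binom{N+M}k}\,p_{N+M}(k),
 \qquad M\ge0,\quad 0\le k\le N.
\end{equation}
This gives the beta law when the profile \(n\mapsto p_n(k)\) is constant from \(N\) on. In all other cases, using \eqref{eq:profile} requires information on the profile at sample sizes larger than the one available.

Other results meet the same obstacle. The wait-and-judge and compression bounds of \cite{CG2018,GC2022,CG2023,GC2025,Berger2025} control the probability of a wrong certificate without conditioning on \(K_N\). So does the recent sharp bound for ordered rules in \cite{Calafiore2026b}. The conditional bounds of Garatti and Campi \cite{GC2023} require a prior on the complexity. Both \cite{GC2023} and \cite{Calafiore2026a} prove that, at a fixed sample size, no useful conditional guarantee exists without extra information.

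We show that the influence of the profile cancels exactly across sample sizes. Fix \(k\ge1\), and let \(q_{n,k}(u)\) be the \(u\)-quantile of \(\Beta(k,n-k+1)\). Our first main result, Theorem~\ref{thm:as}, implies that for every scheme and every distribution, almost surely, either \(K_n=k\) for only finitely many \(n\), or
\begin{equation}\label{eq:intro-as}
 \lim_{N\to\infty}
 \frac{\sum_{n\le N}n^{-1}\one\{K_n=k,\ V_n\le q_{n,k}(u)\}}
      {\sum_{n\le N}n^{-1}\one\{K_n=k\}}=u
 \qquad\text{for all }u\in(0,1).
\end{equation}
No stability or regularity of the profile is assumed. The theorem has a finite-sample part, and it allows the event \(K_n=k\) to be replaced by any property of the boundary.

The second main result, Theorem~\ref{thm:exact}, concerns one decision and one sample of size \(N\). Train on the first \(\nu\) observations, where \(\nu\) is drawn independently from a known law. Let \(K\) and \(V\) be the resulting complexity and risk, and let \(J\) count the violations among the remaining observations. We find the exact law of \((\nu,J)\) given the boundary. For each integer \(r\ge1\), one choice of \(\nu\) withholds \(N/(r+1)\) observations on average and gives, conditionally on the boundary and for \(V>0\),
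\begin{equation}\label{eq:intro-exact}
 K+J+r\ \sim\ \Bin(N+r,V)\ \text{ conditioned to be at least }K+r.
\end{equation}
An ordinary binomial confidence limit is then a certificate that is valid given the boundary, and hence given \(K\).

We also weaken the hypotheses of \eqref{eq:profile}. Boundary equivalence alone suffices for that identity and for both main results. With a signed profile, the identity holds for every rule that is unchanged by the addition of an accepted observation, which includes degenerate and nonconvex scenario programs.

Several ingredients have precedents. The product formula of Lemma~\ref{lem:law} is the basic computation of scenario theory \cite{CG2008,CG2018}. Its Poisson relatives are the gamma-type results of \cite{MZ1996,Zuyev1999} and the Markov property of hulls \cite{LM2022}. Logarithmic averages, and the passage from a variance bound to almost sure convergence, come from almost sure central limit theory \cite{Brosamler1988,Schatte1988,BC2001}. The weight \(1/n\) plays the part that scale-invariant priors play under optional stopping \cite{HHG2021}. Randomizing a selection and reusing the selection data are ideas from selective inference \cite{FST2014,TT2018}. Support counts and validation errors were combined, without conditioning, in \cite{SY2021}.

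Section~\ref{sec:equivalence} removes the second axiom. Sections~\ref{sec:as} and~\ref{sec:exact} prove the main results, and Section~\ref{sec:pac} derives the certificates. Degenerate rules, limitations, and examples follow in Sections~\ref{sec:degenerate}--\ref{sec:examples}. Appendices~\ref{app:binomial} and~\ref{app:log} contain two auxiliary estimates.

\section{Setup}\label{sec:setup}

The observations \(Z_1,Z_2,\ldots\) are i.i.d.\ with law \(P\) on a measurable space \(\cZ\). Put \([n]=\{1,\ldots,n\}\) and \(S_n=(Z_1,\ldots,Z_n)\), and let \(S_I\) be the sublist indexed by \(I\). The space of finite lists, including the empty list, is \(\cZ^*\).

A \emph{decision rule} assigns an acceptance set \(\Gamma(c)\subseteq\cZ\) to each \(c\in\cZ^*\). It ignores the order of the list, and \(\one\{z\in\Gamma(c)\}\) is jointly measurable. Define
\[
 v(c)=P(\cZ\setminus\Gamma(c)),\qquad V_n=v(S_n).
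\]
A \emph{boundary map} \(B\) selects a set of indices of each list, measurably and equivariantly under permutations. Sublists keep their original indices, so that \(B(S_I)\subseteq I\). We write
\[
 B_n=B(S_n),\qquad K_n=|B_n|,\qquad C_n=S_{B_n}\in\cZ^*.
\]
For \(I\subseteq D\), set
\[
 \sigma(I,D)=\one\{Z_j\in\Gamma(S_I)\text{ for all }j\in D\setminus I\}.
\]
As in \cite{Calafiore2026b}, we call \(I\) \emph{successful} if \(\sigma(I,[n])=1\). The notation \(E\simeq E'\) means that two subsets of \(\cZ\) differ by a \(P\)-null set, and \(0^0=1\).

Structural conditions, equivariance included, are required only almost surely at each sample size. A sample has finitely many sublists and each is i.i.d., so such a condition holds almost surely on all of them at once.

\section{Boundary Equivalence Is Enough}\label{sec:equivalence}

The first axiom of \cite{Calafiore2026a} reads as follows.

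\begin{assumption}[Boundary equivalence]\label{ass:be}
For every \(n\), almost surely, a set \(I\subseteq[n]\) is successful if and only if \(B_n\subseteq I\).
\end{assumption}

We call a pair \((\Gamma,B)\) satisfying Assumption~\ref{ass:be} a \emph{boundary scheme}. The second axiom, projectivity, is the implication
\begin{equation}\label{eq:proj}
 B_n\subseteq D\subseteq[n]\quad\Longrightarrow\quad B(S_D)=B_n.
\end{equation}
We derive it through an almost sure version of the locality axiom for violator spaces \cite{GMRS2008}.

\begin{definition}[Local rule]
A decision rule is \emph{local} if, for every \(n\ge0\), almost surely, \(Z_{n+1}\in\Gamma(S_n)\) implies \(\Gamma(S_{n+1})\simeq\Gamma(S_n)\).
\end{definition}

\begin{lemma}[Transitivity]\label{lem:trans}
For a local rule, almost surely, for all \(I\subseteq D\subseteq[n]\),
\begin{equation}\label{eq:trans}
 \sigma(I,D)=1\ \Longrightarrow\ \Gamma(S_I)\simeq\Gamma(S_D),
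 \qquad
 \sigma(I,[n])=\sigma(I,D)\,\sigma(D,[n]).
\end{equation}
\end{lemma}

\begin{proof}
Fix \(I\subseteq D\) and \(j\notin D\). Since \(Z_j\) is independent of \(S_D\), almost surely on \(\{\Gamma(S_I)\simeq\Gamma(S_D)\}\) it belongs to both sets or to neither. The first assertion now follows by induction on \(|D\setminus I|\). Indeed, if \(\sigma(I,D\cup\{j\})=1\), then \(\Gamma(S_I)\simeq\Gamma(S_D)\) by induction, so \(Z_j\in\Gamma(S_D)\) and locality applies. In the second assertion, both sides vanish if \(\sigma(I,D)=0\). Otherwise \(\Gamma(S_I)\) and \(\Gamma(S_D)\) accept the same observations outside \(D\).
\end{proof}

\begin{proposition}[Projectivity is automatic]\label{prop:auto}
Every boundary scheme is local and satisfies \eqref{eq:proj} almost surely.
\end{proposition}

\begin{proof}
Let \(S\) be a sample of fixed size, and let \(X,X',Y\) be further independent observations. If \(X,Y\in\Gamma(S)\), the boundary of \((S,X,Y)\) lies in \(S\), and therefore in \((S,X)\). Thus, almost surely,
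\begin{equation}\label{eq:half}
 X,Y\in\Gamma(S)\quad\Longrightarrow\quad Y\in\Gamma(S,X).
\end{equation}
For the reverse inclusion, consider
\[
 E_X=\{X\in\Gamma(S),\ Y\notin\Gamma(S),\ Y\in\Gamma(S,X)\}.
\]
On \(E_X\cap E_{X'}\), the set \(\Gamma(S,X)\) contains \(Y\), and it contains \(X'\) by \eqref{eq:half}. Hence the boundary of \((S,X,X',Y)\) lies in \((S,X)\). By symmetry it also lies in \((S,X')\), so it lies in \(S\). This forces \(Y\in\Gamma(S)\), a contradiction. Consequently
\[
 0=\Pp(E_X\cap E_{X'})=\Ee\bigl[\Pp(E_X\mid S,Y)^2\bigr],
\]
and \(\Pp(E_X)=0\). Together with \eqref{eq:half} and Fubini's theorem, this proves locality.

If \(B_n\subseteq D\), then \(\sigma(D,[n])=1\), and \eqref{eq:trans} gives \(\sigma(I,D)=\sigma(I,[n])\) for all \(I\subseteq D\). So a subset of \(D\) contains \(B(S_D)\) exactly when it contains \(B_n\), which is \eqref{eq:proj}.
\end{proof}

Let \(m\) be the measure on \(\cZ^*\) whose restriction to \(\cZ^k\) is \(\one\{B(c)=[k]\}P^k(dc)\). When a list \(c\) is understood, we write \(k\) for its length and \(v\) for \(v(c)\). Put
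\[
 L_n(c)=\binom nk(1-v)^{n-k}\quad(n\ge k),\qquad L_n(c)=0\quad(n<k).
\]

\begin{lemma}[Law of the boundary]\label{lem:law}
For a boundary scheme, \(V_n=v(C_n)\) almost surely and
\begin{equation}\label{eq:law}
 \Pp\{C_n\in dc\}=L_n(c)\,m(dc).
\end{equation}
Moreover, \(v(c)>0\) for \(m\)-almost every nonempty \(c\).
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:trans}. By Assumption~\ref{ass:be} and \eqref{eq:proj}, the event \(B_n=D\) coincides almost surely with \(\{B(S_D)=D,\ \sigma(D,[n])=1\}\). Given \(S_D\), the second condition has probability \((1-v(S_D))^{n-|D|}\). Summing over \(D\) gives \eqref{eq:law}. It follows that \(\binom nk\,m\{c\in\cZ^k:v(c)=0\}\le1\) for all \(n\), which proves the last claim.
\end{proof}

\section{The Almost Sure Beta Law}\label{sec:as}

For \(k\ge1\), let \(G_{n,k}(x)=\Pp\{\Bin(n,x)\ge k\}\). For \(n\ge k\), this is the distribution function of \(\Beta(k,n-k+1)\), while \(G_{k-1,k}=0\). On \(\{K_n\ge1\}\), define
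\[
 U_n=G_{n,K_n}(V_n),\qquad U_n^-=G_{n-1,K_n}(V_n).
\]
The beta law at \((n,k)\) says that \(U_n\) is uniform given \(K_n=k\). To obtain exact finite-sample formulas, we smooth the indicator of \(\{U_n\le u\}\) over the interval \([U_n^-,U_n]\):
\[
 \chi_n(u)=\int_0^1\one\{U_n^-+t(U_n-U_n^-)\le u\}\,dt.
\]

A \emph{boundary property} is a measurable, permutation-invariant set \(A\) of nonempty lists. It may restrict the size of the boundary, the cost of the decision that the boundary determines, or the risk itself. Set
\[
 H_N=\sum_{n=1}^N\frac{\one_A(C_n)}n,\qquad h_N=\Ee H_N,\qquad
 \Lambda_N(u)=\sum_{n=1}^N\frac{\one_A(C_n)}n\bigl(\chi_n(u)-u\bigr).
\]
A product containing \(\one_A(C_n)\) is read as zero when \(C_n\notin A\). The following is our first main result.

\begin{theorem}[Almost sure beta law]\label{thm:as}
Let \((\Gamma,B)\) be a boundary scheme and \(A\) a boundary property.
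\begin{enumerate}[label=(\roman*)]
\item For every \(N\ge1\) and \(u\in[0,1]\),
\begin{equation}\label{eq:cancel}
 0\le\Ee\Lambda_N(u)\le\Ee\Bigl[\one_A(C_N)\min\bigl\{1,\sqrt{2/K_N}\bigr\}\Bigr],
 \qquad \Var\Lambda_N(u)\le4h_N.
\end{equation}
\item If \(h_\infty<\infty\), then \(H_\infty<\infty\) almost surely. If \(h_\infty=\infty\), then almost surely \(H_N/h_N\to1\) and \(\sup_{u\in[0,1]}|\Lambda_N(u)|/H_N\to0\).
\item Suppose that \(h_\infty=\infty\). Almost surely on the event that \(n-K_n\to\infty\) along the indices with \(C_n\in A\),
\begin{equation}\label{eq:as}
 \sup_{u\in[0,1]}\Bigl|\frac1{H_N}\sum_{n=1}^N\frac{\one_A(C_n)}n\,\one\{U_n\le u\}-u\Bigr|\longrightarrow0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix \(c\in A\) with \(1\le k\le N\) and \(v>0\), and abbreviate \(G_n=G_{n,k}(v)\). The increment of \(G_n\) is the probability that the \(k\)-th success occurs at trial \(n\). Therefore
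\begin{equation}\label{eq:increment}
 G_n-G_{n-1}=\binom{n-1}{k-1}v^k(1-v)^{n-k}=kv^k\,\frac{L_n(c)}n,\qquad n\ge k.
\end{equation}
Let \(\chi_n(u;c)\) be the value of \(\chi_n(u)\) when \(C_n=c\), and put
\[
 \varphi_n=\int_0^{G_n}(\one\{x\le u\}-u)\,dx=\min\{G_n,u\}-uG_n.
\]
Then \(\varphi_{k-1}=0\) and \(0\le\varphi_n\le G_n(1-G_n)\). By \eqref{eq:increment},
\begin{equation}\label{eq:telescope}
 \frac{L_n(c)}n\bigl(\chi_n(u;c)-u\bigr)=\frac{\varphi_n-\varphi_{n-1}}{kv^k}.
\end{equation}
Sum over \(n=k,\ldots,N\) and integrate with respect to \(m\). Lemma~\ref{lem:law} gives
\[
 \Ee\Lambda_N(u)=\int_{A\cap\{k\le N\}}\frac{\varphi_N}{kv^k}\,m(dc).
\]
By Lemma~\ref{lem:binomial}, the integrand lies between \(0\) and \(\min\{1,\sqrt{2/k}\}L_N(c)\). Another use of \eqref{eq:law} proves the bounds on the mean. The variable \(\one_A(C_n)(\chi_n(u)-u)\) is a symmetric function of \(S_n\) with variance at most \(\Pp\{C_n\in A\}\). The variance bound is therefore Lemma~\ref{lem:log}(a).

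(ii) If \(h_\infty<\infty\), then \(H_\infty\) has finite mean. Otherwise, apply Lemma~\ref{lem:log}(b) to \(\one_A(C_n)\) and to \(\one_A(C_n)\chi_n(u)\), with \(a_n=\Pp\{C_n\in A\}\). Since \(0\le\Ee\Lambda_N(u)\le1\), we obtain almost surely
\[
 H_N=h_N+o(h_N),\qquad
 \sum_{n=1}^N\frac{\one_A(C_n)}n\chi_n(u)=uh_N+o(h_N)
\]
for all rational \(u\in[0,1]\). The last sum is nondecreasing in \(u\), so the convergence is uniform.

(iii) By \eqref{eq:increment}, \(U_n-U_n^-\) is the mass of a negative binomial law at the point \(l=n-K_n\). Such a law is a mixture of Poisson laws. For \(l\ge1\), the mass is thus at most \(e^{-l}l^l/l!\le(2\pi l)^{-1/2}\). Hence, for each \(\delta>0\), all but finitely many indices with \(C_n\in A\) satisfy \(U_n-U_n^-\le\delta\). For those indices,
\[
 \chi_n(u-\delta)\le\one\{U_n\le u\}\le\chi_n(u).
\]
Apply (ii) and let \(\delta\downarrow0\).
\end{proof}

\subsection{Conditioning on the Complexity}

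For \(A=\cZ^k\), part (i) is a sum rule for the conditional laws determined by \eqref{eq:profile}:
\begin{equation}\label{eq:sumrule}
 0\le\sum_{n=k}^N\frac{p_n(k)}n\Bigl(\Ee[\chi_n(u)\mid K_n=k]-u\Bigr)\le\sqrt{2/k}\;p_N(k).
\end{equation}
The accumulated deviation from the smoothed beta law stays bounded, even when the total weight diverges. The next corollary replaces the constant profile of \cite[Corollary~4.4]{Calafiore2026a} by recurrence, without which there is no long-run frequency to speak of.

\begin{corollary}[Every recurrent complexity obeys the beta law]\label{cor:recurrent}
Consider a boundary scheme and fix \(k\ge1\). If \(\sum_np_n(k)/n<\infty\), then almost surely \(K_n=k\) for only finitely many \(n\). Otherwise, almost surely, \(K_n=k\) infinitely often and \eqref{eq:intro-as} holds uniformly in \(u\).
\end{corollary}

\begin{proof}
The divergent case is Theorem~\ref{thm:as} with \(A=\cZ^k\). In the convergent case, exchangeability gives \(\Pp\{K_l=k,\ l\in B_l\}=kp_l(k)/l\). By the Borel--Cantelli lemma, only finitely many of these events occur. By \eqref{eq:proj}, a nonempty \(B_n\) equals \(B_l\) for \(l=\max B_n\). So only finitely many index sets of size \(k\) ever appear as boundaries. For a fixed set \(D\) of size \(k\), the events \(\{B_n=D\}\), \(n\ge\max D\), decrease by \eqref{eq:proj} and have probability at most \(1/\binom nk\). Each \(D\) therefore appears finitely often.
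\end{proof}

When the complexity grows, the theorem becomes a central limit theorem that requires no geometric or moment conditions.

\begin{corollary}[Growing complexity]\label{cor:clt}
Suppose that a boundary scheme satisfies \(\min\{K_n,n-K_n\}\to\infty\) almost surely. Let
\[
 \zeta_n=\frac{nV_n-K_n}{\sqrt{K_n(1-K_n/n)}},
\]
with \(\zeta_n=0\) if the denominator vanishes. Then, almost surely,
\[
 \frac1{\log N}\sum_{n=1}^N\frac{\one\{\zeta_n\le x\}}n\longrightarrow\Phi(x)
 \qquad\text{for all real }x,
\]
where \(\Phi\) is the standard normal distribution function.
\end{corollary}

\begin{proof}
Let \(A\) consist of all nonempty lists, so that \(H_N\sim\log N\). If \(X\sim\Beta(k,n-k+1)\) and \(\min\{k,n-k\}\to\infty\), the distribution function of \((nX-k)/\sqrt{k(1-k/n)}\) tends uniformly to \(\Phi\). Hence \(U_n-\Phi(\zeta_n)\to0\), and \eqref{eq:as} applies.
\end{proof}

\section{The Exact Law Given the Boundary}\label{sec:exact}

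We now fix the number \(N\ge1\) of available observations. A \emph{design} is a probability distribution \(w\) on \(\{0,\ldots,N\}\), chosen by the user. Draw \(\nu\sim w\) independently of the data, return \(\Gamma(S_\nu)\), and set
\[
 C=C_\nu,\qquad K=K_\nu,\qquad V=V_\nu,\qquad
 J=\#\{i:\nu<i\le N,\ Z_i\notin\Gamma(S_\nu)\}.
\]
All these quantities except \(V\) are observed. The following is our second main result.

\begin{theorem}[Exact profile-free law]\label{thm:exact}
For every boundary scheme and every design, almost surely,
\begin{equation}\label{eq:exact}
 \Pp\{\nu=n,\ J=j\mid C\}
 =\frac{w(n)\binom nK\binom{N-n}jV^j(1-V)^{N-K-j}}
       {\sum_{l=K}^Nw(l)\binom lK(1-V)^{l-K}}
\end{equation}
for \(K\le n\le N\) and \(0\le j\le N-n\). The denominator is almost surely positive.
\end{theorem}

\begin{proof}
Given \(\nu=n\) and \(S_n\), the count \(J\) has law \(\Bin(N-n,V_n)\). By Lemma~\ref{lem:law},
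\begin{equation}\label{eq:joint}
 \Pp\{\nu=n,\ J=j,\ C\in dc\}
 =w(n)L_n(c)\binom{N-n}jv^j(1-v)^{N-n-j}\,m(dc).
\end{equation}
Summing over \(n\) and \(j\) shows that \(C\) has density \(\sum_lw(l)L_l(c)\) with respect to \(m\). Division by this density gives \eqref{eq:exact}.
\end{proof}

The measure \(m\), which carries the profile, has cancelled. The profile identity is recovered from a two-point design.

\begin{corollary}[The profile law under one axiom]\label{cor:profile}
Identity \eqref{eq:profile} holds for every boundary scheme.
\end{corollary}

\begin{proof}
For \(M\ge1\), use \(N+M\) observations and the uniform design on \(\{N,N+M\}\). Summing \eqref{eq:exact} over \(j\) gives, on \(\{K=k\}\),
\[
 \binom{N+M}k(1-V)^M\,\Pp\{\nu=N\mid C\}=\binom Nk\Pp\{\nu=N+M\mid C\}.
\]
Integrate over \(\{K=k\}\), recalling that \(V=v(C)\). The case \(M=0\) is trivial.
\end{proof}

For an integer \(r\ge1\), define
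\begin{equation}\label{eq:design}
 w_r(n)=\binom{n+r-1}{r-1}\Big/\binom{N+r}r,\qquad Q=K+J+r.
\end{equation}
This design amounts to shuffling \(r\) markers into the \(N\) observations and training on the observations that precede the last marker.

\begin{corollary}[Truncated binomial law]\label{cor:binomial}
Under the design \(w_r\), we have \(\Ee[N-\nu]=N/(r+1)\). On \(\{V>0\}\), the law of \(Q\) given \(C\) is \(\Bin(N+r,V)\) conditioned to be at least \(K+r\). On \(\{V=0\}\), almost surely \(Q=K+r\).
\end{corollary}

\begin{proof}
We use the convolution formula
\begin{equation}\label{eq:convolution}
 \sum_{a+b=N+r-1}\binom ai\binom bj=\binom{N+r}{i+j+1}.
\end{equation}
The case \(i=r-1\), \(j=1\) gives the mean. Next, \(\binom{n+r-1}{r-1}\binom nk=\binom{k+r-1}k\binom{n+r-1}{k+r-1}\). Summing \eqref{eq:joint} over \(n\) therefore yields
\begin{equation}\label{eq:jointJ}
 \Pp\{J=j,\ C\in dc\}=\kappa_k\binom{N+r}{k+r+j}v^j(1-v)^{N-k-j}\,m(dc),
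 \qquad \kappa_k=\frac{\binom{k+r-1}k}{\binom{N+r}r},
\end{equation}
for \(0\le j\le N-k\). For \(v>0\), this is proportional in \(j\) to the mass of \(\Bin(N+r,v)\) at \(k+r+j\). For \(v=0\), it vanishes unless \(j=0\).
\end{proof}

\section{Conditional PAC Certificates}\label{sec:pac}

Theorem~\ref{thm:exact} can be inverted exactly. Let \(F_{k,v}\) be the distribution function of \(J\) in \eqref{eq:exact}, and let \(\theta\) be an independent uniform variable. Then
\[
 (1-\theta)F_{K,V}(J-1)+\theta F_{K,V}(J)
\]
is uniform on \([0,1]\) and independent of \(C\). The values of the risk for which this expression exceeds \(\beta\) form a confidence set with conditional coverage exactly \(1-\beta\).

For the design \(w_r\), a simpler certificate is available. Given \(\beta\in(0,1)\), let
\[
 \bar\eps(t)=\max\bigl\{x\in[0,1]:\Pp\{\Bin(N+r,x)\le t\}\ge\beta\bigr\}
\]
be the Clopper--Pearson upper limit.

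\begin{corollary}[Certificate given the boundary]\label{cor:pac}
For every boundary scheme, under the design \(w_r\),
\begin{equation}\label{eq:pac}
 \Pp\{V\le\bar\eps(Q)\mid C\}\ge1-\beta\qquad\text{almost surely}.
\end{equation}
In particular, \(\Pp\{V\le\bar\eps(Q)\mid K=k\}\ge1-\beta\) whenever \(\Pp\{K=k\}>0\).
\end{corollary}

\begin{proof}
The case \(V=0\) is trivial. For \(v>0\), the integers \(t\) with \(v>\bar\eps(t)\) are those with \(\Pp\{\Bin(N+r,v)\le t\}<\beta\). They form a lower interval of binomial probability less than \(\beta\). Conditioning the binomial variable to be at least \(K+r\) cannot increase this probability.
\end{proof}

The guarantee thus survives any screening of decisions by their boundary, for instance deploying a nondegenerate scenario solution only when its cost is low. The probability in \eqref{eq:pac} includes the draw of \(\nu\). Theorem~\ref{thm:nogo} shows that this is unavoidable.

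\begin{remark}[Size of the certificate]
Put \(\ell=\log(1/\beta)\). A binomial variable of mean \(\mu\ge t\) is at most \(t\) with probability at most \(\exp(-(\mu-t)^2/(2\mu))\). Hence
\[
 \bar\eps(Q)\le\frac{Q+\sqrt{2Q\ell}+2\ell}{N+r}.
\]
Suppose that \(K_n\le s\) for all \(n\), with \(s\ge1\), and that \(r\ge2\). Then \(\Ee V_n=\Pp\{n+1\in B_{n+1}\}\le s/(n+1)\). Since \(\binom{n+r-1}{r-1}/(n+1)=\binom{n+r-1}{r-2}/(r-1)\), formula \eqref{eq:convolution} gives
\[
 \Ee J\le s\,\Ee\frac{N-\nu}{\nu+1}\le\frac s{r-1}.
\]
With \(r=\lceil\sqrt s\rceil+1\), we obtain \(\Ee[Q-K]\le2\sqrt s+2\), and the expected fraction of data withheld is below \(1/\sqrt s\). Conditional validity therefore preserves the leading term \(s/N\) of the classical bound.
\end{remark}

The truncation ignored in Corollary~\ref{cor:pac} is negligible when \(r\) is small compared with the square root of the complexity.

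\begin{proposition}[Effect of the truncation]\label{prop:tv}
For a boundary scheme and the design \(w_r\), let \(Q^*\) have law \(\Bin(N+r,V)\) given \(C\). The total variation distance between the laws of \((C,Q)\) and \((C,Q^*)\) is at most \(\sqrt2\,r\,\Ee[(K_N+r)^{-1/2}]\).
\end{proposition}

\begin{proof}
Given \(C=c\), the distance is \(1-G\), where \(G=G_{N+r,k+r}(v)\). Let \(f\) be the density of \(C\) with respect to \(m\), and note that \(\kappa_k(k+r)\binom{N+r}{k+r}=r\binom Nk\). For \(v>0\), \eqref{eq:jointJ} gives \(f(c)=\kappa_kv^{-k-r}G\). Lemma~\ref{lem:binomial} then yields
\[
 f(c)(1-G)\le r\sqrt{2/(k+r)}\;L_N(c).
\]
For \(v=0\), we have \(f(c)=rL_N(c)/(k+r)\), so the inequality still holds. Integrate it using \eqref{eq:law}.
\end{proof}

\section{Degenerate Rules and Stable Compression}\label{sec:degenerate}

A scenario program that returns the best feasible point in a fixed total order is local, whether or not it is convex. If it is degenerate, it has several minimal successful sets, and Assumption~\ref{ass:be} fails. This section describes what remains true.

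\subsection{A Signed Profile Law}

Retain each observation independently with probability \(x\). Given \(S_n\), the retained set is successful with probability
\[
 R_n(x)=\sum_{I\subseteq[n]}\sigma(I,[n])\,x^{|I|}(1-x)^{n-|I|}=\sum_{k=0}^n\gamma_{n,k}x^k.
\]
This expansion is known in reliability theory through signed domination \cite{SP1978}. The coefficients are determined by the sample and sum to \(R_n(1)=1\). For a boundary scheme, \(R_n(x)=x^{K_n}\) and \(\gamma_{n,k}=\one\{K_n=k\}\). The next result therefore extends \eqref{eq:profile}. A one-step identity for rules with several boundaries appears in \cite[Eq.~(8)]{Calafiore2026b}.

\begin{theorem}[Exact law for local rules]\label{thm:signed}
For every local rule, all \(0\le k\le N\), and all \(M\ge0\),
\[
 \Ee\bigl[(1-V_N)^M\gamma_{N,k}\bigr]=\frac{\binom Nk}{\binom{N+M}k}\,\Ee\gamma_{N+M,k}.
\]
In particular, the signed profile \((\Ee\gamma_{n,k})_{n,k}\) determines the law of \(V_N\).
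\end{theorem}

\begin{proof}
Put \(\mu(S_D)=\sum_{I\subseteq D}(-1)^{|D\setminus I|}\sigma(I,D)\). Expanding \((1-x)^{n-|I|}\) and applying \eqref{eq:trans} gives
\[
 \gamma_{n,k}=\sum_{|D|=k}\ \sum_{I\subseteq D}(-1)^{|D\setminus I|}\sigma(I,[n])
 =\sum_{|D|=k}\mu(S_D)\,\sigma(D,[n]).
\]
When \(\sigma(D,[n])=1\), we have \(V_n=v(S_D)\). Conditioning on \(S_D\) thus gives
\[
 \Ee\bigl[(1-V_n)^M\gamma_{n,k}\bigr]=\binom nk\Ee\bigl[\mu(S_k)(1-V_k)^{n+M-k}\bigr].
\]
The last expectation depends on \(n\) and \(M\) only through \(n+M\), which proves the identity. Summing over \(k\) gives all moments of \(1-V_N\), and these determine a law on \([0,1]\).
\end{proof}

\subsection{One-Sided Laws}

Call \((\Gamma,B)\) a \emph{stable compression scheme} if, almost surely at every size, \eqref{eq:proj} holds, \(B_n\) is successful, and \(\Gamma(C_n)\simeq\Gamma(S_n)\). Training errors are thus counted in \(B_n\), as in \cite{CG2023}. Every local rule gives such a scheme. Attach independent uniform marks to the observations and, among the successful sets of minimum size, select the one with the least sum of marks. The three conditions then follow from \eqref{eq:trans}.

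\begin{theorem}[Stable compression]\label{thm:stable}
For every stable compression scheme, \eqref{eq:pac} holds under the design \(w_r\). For every boundary property, \(\Ee\Lambda_N(u)\ge0\) for all \(N\) and \(u\in[0,1]\). If \(h_\infty=\infty\), then, almost surely on the event in Theorem~\ref{thm:as}(iii),
\[
 \liminf_{N\to\infty}\frac1{H_N}\sum_{n=1}^N\frac{\one_A(C_n)}n\,\one\{U_n\le u\}\ge u
 \qquad\text{for all }u\in[0,1].
\]
\end{theorem}

\begin{proof}
For \(v(c)<1\) and \(n\ge k\), let \(g_n(c)\) be the probability that \(B(c,Y_1,\ldots,Y_{n-k})=[k]\), where the \(Y_i\) are i.i.d.\ with law \(P(\,\cdot\mid\Gamma(c))\). For \(v(c)=1\), set \(g_n(c)=1\). By \eqref{eq:proj}, \(g_n(c)\) is nonincreasing in \(n\) for \(m\)-almost every \(c\). The event \(B_n=[k]\) implies \(B(S_k)=[k]\) and \(\sigma([k],[n])=1\). By exchangeability, \eqref{eq:law} is therefore replaced by
\[
 \Pp\{C_n\in dc\}=g_n(c)L_n(c)\,m(dc).
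\]

Given \(C=c\), the law of \(\nu\) is the one in \eqref{eq:exact}, reweighted by the nonincreasing function \(g_n(c)\). It is thus stochastically smaller. Since \(J\) has law \(\Bin(N-\nu,v)\) given \((C,\nu)\), the count \(Q\) is stochastically larger than in Corollary~\ref{cor:binomial}. This proves \eqref{eq:pac}.

For \(c\in A\) with \(k\le N\) and \(v>0\), \eqref{eq:telescope} shows that the contribution of \(c\) to \(\Ee\Lambda_N(u)\) is \((kv^k)^{-1}\) times
\[
 \sum_{n=k}^Ng_n(\varphi_n-\varphi_{n-1})
 =g_N\varphi_N+\sum_{n=k}^{N-1}(g_n-g_{n+1})\varphi_n\ge0.
\]
For \(v=0\), the contribution is nonnegative because \(\chi_n(u;c)=1\). Hence \(\Ee\Lambda_N(u)\ge0\). Lemma~\ref{lem:log}(b) now gives \(H_N/h_N\to1\) and \(\liminf\Lambda_N(u)/H_N\ge0\) for all rational \(u\). Monotonicity in \(u\) and the bound \(\chi_n(u-\delta)\le\one\{U_n\le u\}\) from the proof of Theorem~\ref{thm:as}(iii) complete the proof.
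\end{proof}

\section{No-Go Results}\label{sec:nogo}

Neither main theorem removes the profile at a single deterministic sample size. The two results below show that this cannot be done.

\begin{proposition}[Averaging is necessary]\label{prop:ties}
There is a boundary scheme such that, for every \(n\ge1\), we have \(p_n(1)\ge1/(4e)\), and the law of \(V_n\) given \(K_n=1\) is at Kolmogorov distance at least \(1/(8e)\) from every continuous law.
\end{proposition}

\begin{proof}
Let \(\cZ=\{0,1,\ldots\}\) with \(P\{Z\ge j\}=2^{-j}\). Accept the values strictly below the sample maximum, and accept nothing for the empty list. Let the boundary consist of all indices that attain the maximum. The omitted values are all below the retained maximum exactly when all these indices are retained, so Assumption~\ref{ass:be} holds. Choose \(j\) with \(1/(2n)<2^{-j}\le1/n\). Then
\[
 \Pp\{K_n=1,\ V_n=2^{-j}\}=n2^{-j-1}(1-2^{-j})^{n-1}\ge\frac1{4e}.
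\]
The conditional law has an atom of at least this mass.
\end{proof}

For this scheme, the beta law fails by a fixed margin at every sample size, while \eqref{eq:intro-as} holds almost surely.

The next theorem determines how much randomization is needed to attach a given conditional certificate to the full-sample decision.

\begin{theorem}[Exact cost of conditioning]\label{thm:nogo}
Fix \(0\le k<N\), \(\eps,\beta\in(0,1)\), and \(\eta\in[0,1)\). The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are a design with \(w(N)\ge1-\eta\) and a function \(q\) with \(q(N,k,0)\le\eps\) such that
\[
 \Pp\{V>q(\nu,K,J)\mid K=k\}\le\beta
\]
for every boundary scheme and sampling law with \(\Pp\{K=k\}>0\).
\item The parameters satisfy
\[
 (1-\eta)(1-\beta)\min_{k\le l<N}\frac{\binom Nk}{\binom lk}(1-\eps)^{N-l}\le\eta\beta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and fix \(v\in(\eps,1)\). Let \(P\) be uniform on \([0,1]\), let \(\Gamma\) be constantly \((v,1]\), and let the boundary consist of the observations in \([0,v]\). This is a boundary scheme with \(V=v\). The certificate fails on \(\{\nu=N,K=k\}\), so \(\Pp\{\nu=N\mid K=k\}\le\beta\). With \(L_l=\binom lk(1-v)^{l-k}\), Theorem~\ref{thm:exact} gives
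\[
 (1-\beta)w(N)L_N\le\beta\sum_{l=k}^{N-1}w(l)L_l\le\beta\eta\max_{k\le l<N}L_l.
\]
Letting \(v\downarrow\eps\) proves (b).

Assume (b), and let \(l\) attain the minimum. Take \(w(N)=1-\eta\) and \(w(l)=\eta\). Let \(q=\eps\) at \((N,k,0)\) and \(q=1\) elsewhere. For a list \(c\) of length \(k\) with \(v(c)>\eps\), condition (b) implies \((1-\beta)w(N)L_N(c)\le\beta w(l)L_l(c)\). By Theorem~\ref{thm:exact}, \(\Pp\{\nu=N\mid C\}\le\beta\) on \(\{K=k,V>\eps\}\), which proves (a).
\end{proof}

For \(\eta=0\), condition (b) never holds. This is the obstruction of \cite{GC2023,Calafiore2026a}. The minimum in (b) is, apart from the term \(l=N\), the expression in Berger's unconditional bound \cite[Theorem~2]{Berger2025}.

\section{Illustrations}\label{sec:examples}

We revisit the two examples with random boundary size computed in \cite{Calafiore2026a}. In both, the observations are uniform on \([0,1]^2\).

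\subsection{The Coordinatewise Envelope}

This rule accepts the points lying below both coordinatewise sample maxima. Here \(p_n(1)=1/n\), \(p_n(2)=1-1/n\), and \(\Ee[(1-V_n)^M\mid K_n=k]=n^2/(n+M)^2\). By Corollary~\ref{cor:recurrent}, the value \(k=1\), at which the beta law understates the mean risk by a factor approaching two, occurs only finitely often. The value \(k=2\) satisfies \eqref{eq:intro-as}.

The example also provides a check of the sum rule. Integrate \eqref{eq:sumrule} over \(u\), with \(k=1\), and let \(N\to\infty\). The result is
\[
 0=\sum_{n\ge1}\frac1{n^2}\,\Ee[U_n+U_n^--1\mid K_n=1]
  =\frac34\sum_{n\ge1}\frac1{n^2}-\sum_{n\ge1}\frac1{(2n-1)^2},
\]
and both terms on the right do equal \(\pi^2/8\).

\subsection{The Pareto Frontier}

This rule accepts the points dominated by some observation, and its boundary is the set of maximal observations. The profile is that of the number of records in a random permutation. Thus \(np_n(k)\) is the elementary symmetric polynomial of degree \(k-1\) in \(1,1/2,\ldots,1/(n-1)\), and \(p_n(k)\le(1+\log n)^{k-1}/n\). By Corollary~\ref{cor:recurrent}, every level is visited finitely often, so \(K_n\to\infty\) almost surely. Each observation is eventually dominated and then stays dominated, so \(n-K_n\to\infty\) as well. Hence \eqref{eq:as} holds with \(A\) the set of all nonempty lists, and Corollary~\ref{cor:clt} applies. The beta quantile computed from the observed frontier size has exactly its nominal coverage in logarithmic density.

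\section{Conclusions}

Boundary equivalence alone yields the profile law, and locality yields its signed version. The profile governs the conditional risk at each fixed sample size, but its effect cancels under logarithmic averaging. The beta law therefore holds almost surely at every recurrent positive complexity. With a random training size, the profile also drops out of the finite-sample law given the boundary, and conditional certificates become available without prior information. The one-sided conclusions hold for all stable compression schemes.

Two questions are left open. One is to find the design that minimizes the expected certificate when no bound on the complexity is known. The other is whether degenerate rules admit a two-sided analogue of Theorem~\ref{thm:exact} that makes comparable use of the training sample.

\appendix

\section{A Binomial Inequality}\label{app:binomial}

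\begin{lemma}\label{lem:binomial}
Let \(1\le k\le n\), \(v\in[0,1]\), and \(G=G_{n,k}(v)\). Then
\[
 G(1-G)\le\min\bigl\{1,\sqrt{2/k}\bigr\}\,k\binom nkv^k(1-v)^{n-k}.
\]
\end{lemma}

\begin{proof}
We may assume \(0<v<1\). Let \(X\sim\Bin(n,v)\) and
\[
 \Delta=\Ee[X\mid X\ge k]-\Ee[X\mid X<k].
\]
Computing \(\Cov(X,\one\{X\ge k\})\) in two ways gives
\[
 G(1-G)\Delta=v(1-v)G_{n,k}'(v)=(1-v)\,k\,\Pp\{X=k\}.
\]
Since \(\Delta\ge1\), it remains to prove that \(k(1-v)^2\le2\Delta^2\).

Let \(Y\) have a log-concave mass function on an initial segment of the nonnegative integers, with mean \(\mu\). Its tail is log-concave, so \(\Pp\{Y\ge i+j\}\le\Pp\{Y\ge i\}\Pp\{Y\ge j\}\). Summing over \(i\ge0\) and \(j\ge1\) gives \(\Ee[Y(Y+1)]/2\le\mu(\mu+1)\). Hence \(\Var Y\le\mu^2+\mu\le(\mu+\tfrac12)^2\).

This applies to \(X-k\) given \(X\ge k\), and to \(k-1-X\) given \(X<k\). Write their means as \(x-\tfrac12\) and \(y-\tfrac12\), so that \(x+y=\Delta\). With \(g=\max\{G,1-G\}\), the law of total variance gives
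\[
 nv(1-v)\le G(1-G)\Delta^2+Gx^2+(1-G)y^2\le\bigl(g(1-g)+g\bigr)\Delta^2\le\Delta^2.
\]
Finally, \(\Ee[X\mid X\ge k]\ge k\) and \(\Ee[X\mid X<k]\le nv\), so \(k\le nv+\Delta\). Therefore \(k(1-v)^2\le\Delta^2+\Delta\le2\Delta^2\).
\end{proof}

\section{Logarithmic Averages of Symmetric Statistics}\label{app:log}

The following lemma combines the classical correlation bound for nested samples \cite{ES1981,DKS2001} with a form of Hardy's inequality.

\begin{lemma}\label{lem:log}
For each \(n\ge1\), let \(X_n\) be a bounded symmetric function of \(S_n\), and put \(W_N=\sum_{n\le N}X_n/n\).
\begin{enumerate}[label=(\alph*)]
\item \(\Var W_N\le4\sum_{n\le N}\Var(X_n)/n\).
\item Suppose that \(0\le X_n\le1\) and \(\Ee X_n\le a_n\le1\), and that \(h_N=\sum_{n\le N}a_n/n\to\infty\). Then \(W_N-\Ee W_N=o(h_N)\) almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let \(n\le l\). By symmetry, all components of order \(j\) in the Hoeffding decomposition of \(X_l\) have the same variance \(\tau_j\). Thus
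\[
 \Var\Ee[X_l\mid S_n]=\sum_{j\ge1}\binom nj\tau_j\le\frac nl\sum_{j\ge1}\binom lj\tau_j=\frac nl\Var X_l.
\]
Put \(b_n=\sqrt{\Var(X_n)/n}\). The Cauchy--Schwarz inequality gives \(|\Cov(X_n,X_l)|/(nl)\le b_nb_l/\max\{n,l\}\). Since \(2b_nb_l\le b_n^2\sqrt{n/l}+b_l^2\sqrt{l/n}\),
\[
 \Var W_N\le\sum_{n\le N}b_n^2\Bigl(n^{-1/2}\sum_{l\le n}l^{-1/2}+n^{1/2}\sum_{l>n}l^{-3/2}\Bigr)\le4\sum_{n\le N}b_n^2.
\]

(b) Let \(N_j\) be the first index with \(h_{N_j}\ge j^2\), so that \(h_{N_j}\le j^2+1\). By (a), \(\Var W_N\le4h_N\). Chebyshev's inequality and the Borel--Cantelli lemma give \(W_{N_j}-\Ee W_{N_j}=o(j^2)\) almost surely. Both \(W_N\) and \(\Ee W_N\) are nondecreasing, and \(\Ee W_{N_{j+1}}-\Ee W_{N_j}\le2j+2\). The estimate therefore extends to all \(N\) between \(N_j\) and \(N_{j+1}\).
\end{proof}

\end{document}
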